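# How much a lone observer can learn from its enemy without a coin

Claude

*Autonomous unpublished manuscript*

**Significance.** An observer can learn from an opponent by announcing how it will respond. When the opponent is hostile enough, the best announcement involves chance. This paper measures what is lost when chance is unavailable, in a model with squared errors and quadratic lying costs. Just past the point where honesty fails, randomizing is exponentially more effective than any deterministic rule. For a Gaussian state with many coordinates, geometry can do nearly the same work as a coin.

**Abstract.** In Falco's quadratic witness game, a member with no private information commits to a response to a hostile witness's report. When hostility $\rho$ exceeds 1, a member who randomizes loses the fraction $\varepsilon=1-1/\rho$ of the prior variance. The best deterministic rule was left open. We find it for a scalar Gaussian state and every $\rho>1$. It is an essentially unique, bounded, S-shaped rule, and the witness answers it by understating the state while fully revealing it. We then show how far all deterministic rules fall short. For any positive scalar density $f$ with a finite moment of order above two, the least deterministic loss is asymptotic to $(\int f^{1/3})^3/(4\log^2(1/\varepsilon))$ as $\varepsilon\to0$. For a standard Gaussian state in $d$ dimensions, we determine that loss within absolute constant factors for all $d$ and $\rho>1$. It stays within a constant factor of the randomized loss exactly when $\varepsilon d^{3/2}$ stays bounded away from zero. The exponent comes from the largest Gaussian perimeter of a convex set.

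---

Schelling titled a chapter "The Threat That Leaves Something to Chance" (1). This paper asks what a commitment can achieve when it leaves nothing to chance.

Picture a lone tracker whose only evidence is the trail its quarry leaves. A false trail takes effort, but it pays if it sends the tracker far enough astray. Falco (2) showed that a tracker can keep the trail honest by following it with a randomly chosen degree of trust. Two trackers can dispense with the coin by dividing the degrees of trust between them. One tracker cannot, and its best deterministic rule is among the open problems of that paper.

One might expect the coin to matter little when the quarry is only slightly too hostile to be believed. We prove that it matters greatly. For a standard Gaussian state and a small target loss $\ell$, a member with a coin tolerates excess hostility $\rho-1\approx\ell$. Without one, it tolerates only

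$$\rho-1=\exp\Bigl(-(1+o(1))\sqrt{3\sqrt3\,\pi/(2\ell)}\Bigr).$$

We first express the member's problem through the witness's value function. We then solve the scalar Gaussian case, establish the logarithmic law for general priors, and determine when dimension replaces noise.

### The lone-member game

**Definition 1 (Lone-member game).** A state $X\in\mathbb R^d$ has a positive density $f$ and a finite second moment. The member commits to a Borel rule $a:\mathbb R^d\to\mathbb R^d$. The witness observes $X=x$ and chooses a report $w\in\mathbb R^d$ to maximize

$$U(x,w)=|x-a(w)|^2-\beta^2|x-w|^2,\qquad \beta=\rho^{-1/2}\in(0,1).$$

An *outcome* is a rule together with a possibly mixed witness strategy that is a best response at almost every state. Its loss is $\mathbb E|X-a(w)|^2$. Write $D$ for the infimum of this loss over outcomes, and put $\varepsilon=1-\beta^2$.

With $d=1$ and a Gaussian prior, this is the Gaussian team of (2) with one member, no private signal and rescaled reports. It also describes any number of uninformed members who must use the same deterministic rule. Although the definition lets ties favor the member, all our bounds on $D$ hold however ties are broken.

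### What earlier work explains

With private randomization, the least loss is $\varepsilon\,\mathbb E|X-\mathbb EX|^2$. The scalar Gaussian case is in Theorem 4 of (2), and we repeat the short argument below. That paper also reports that $D$ is strictly larger for scalar priors with full support. Our comparisons use its main text, as its supplementary appendix was not available to us.

Noise as a substitute for transfers is familiar from delegation (3), and randomization also helps in strategic classification (4). Frankel and Kartik (5) show that a designer restricted to linear rules should underuse manipulable data. Reports that are false yet revealing arise in costly talk (6), and optimal tests can induce falsification (7).

We borrow three tools. Describing incentives by a convex value function is standard in screening (8). The integral $\int f^{1/3}$, and the Hölder argument behind it, come from quantization (9, 10). Our results in higher dimensions use Ball's perimeter bound (11) and Nazarov's random polytope (12), in the Gaussian form used in (13).

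## Results

### The witness's value determines the member's best error

Describe a report and its action by two vectors $c,q$, through the invertible substitution

$$a=c+\beta q,\qquad w=c+q/\beta.$$

Expanding the squares gives

$$U(x,w)=\varepsilon\bigl(|x-c|^2-|q|^2\bigr).\tag{1}$$

For a function $v$, write $p=\nabla v/2$ and

$$E_v=|p|-\beta\sqrt{|p|^2-v}.$$

**Lemma 1 (Unavoidable error).** For any outcome, let $v(x)=\varepsilon^{-1}\sup_wU(x,w)$. Then $v-|x|^2$ is finite and convex, and $v(x)\ge|x-z|^2$, where $z$ is the minimizer of $v$. At almost every $x$, we have $|p|^2\ge v$, and every best response satisfies

$$|x-a|^2\ge\varepsilon v,\qquad |x-a|\ge E_v\ge\frac1{|\nabla\log v|}.\tag{2}$$

*Proof.* By Eq. 1, $v-|x|^2$ is a supremum of affine functions. It is finite almost everywhere, hence everywhere. The report $w=x$ shows that $v\ge0$. Strong convexity gives a unique minimizer $z$ and the bound $v(x)\ge|x-z|^2$.

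Where $v$ is differentiable, a best response's paraboloid touches $v$ from below. Hence

$$c=x-p,\qquad |q|^2=|p|^2-v,\qquad x-a=p-\beta q.\tag{3}$$

It follows that $|x-a|\ge|p|-\beta|q|\ge|p|-|q|\ge v/(2|p|)$. The first inequality in Eq. 2 holds because lying costs are nonnegative. ▫

The bounds $v\ge|x-z|^2$ and $\mathbb E[|x-a|^2\mid x]\ge\varepsilon v$ survive randomization, which gives the randomized lower bound. For a centered prior, the rule $a=(\beta^2\pm\beta\sqrt\varepsilon)w$ with a fair sign makes every report pay $\varepsilon|x|^2$. Honest reporting then attains that bound.

The bound $|x-a|\ge E_v$ is special to deterministic rules, and it can be approached.

**Lemma 2 (Implementation).** Suppose $v-|x|^2$ is convex, $\min v=0$, and $|\nabla v|$ grows at most linearly. Then $|p|^2\ge v$ almost everywhere, and $D\le\mathbb E\,E_v(X)^2$. This value is approached, under any tie-breaking, by rules that differ from an affine rule at finitely many reports.

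This lemma and the three theorems below are proved in *Materials and Methods*.

### The best deterministic rule

Define

$$H(s)=s-\beta\sqrt{s^2-1},\qquad K=H^2,\qquad s_0=\varepsilon^{-1/2}.$$

**Theorem 1 (The optimal rule).** Let $X\sim\mathcal N(0,1)$ and $\rho>1$.

(a) *Value.* The least loss is

$$D=2\min\Bigl\{\int_0^\infty r^2K(r')f\,dx:\ r\text{ Lipschitz},\ r(0)=0,\ 1\le r'\le s_0\Bigr\}.$$

The minimizer $r$ is unique. On $(0,\infty)$ it is smooth and strictly convex, with $r'(0+)=1$, $r'(\infty)=s_0$, and

$$rK''(r')\,r''=2K(r')+(xr-2r')K'(r').\tag{4}$$

(b) *Rule.* The formulas

$$w(x)=x-rr'+\frac r\beta\sqrt{r'^2-1},\qquad a(w(x))=x-rr'+\beta r\sqrt{r'^2-1},$$

extended oddly from $x\ge0$, define an optimal rule on all of $\mathbb R$. The report $w(x)$ is the unique best response at every state. Every optimal outcome has these reports and actions almost surely.

(c) *Shape.* The rule is bounded and increasing. It is strictly concave on $(0,\infty)$ and has slope $1/\rho$ at zero. The report is strictly increasing, with $0<w(x)<x$ for $x>0$ and $x-w(x)\sim1/x$ as $x\to\infty$.

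(d) *Strong hostility.* As $\rho\to\infty$,

$$D=1-\frac1\rho\,\mathbb E\frac1{1+X^2}+O(\rho^{-2}).$$

*Proof idea.* On each side of $z$, the error bound is $rH(r')$ with $r=\sqrt v$. The resulting problem is convex under geometric averaging of $r$. Two changes of scale show that $z=0$ is best, and the solution turns out to satisfy every incentive constraint. ▫

The witness thus lies at every nonzero state, but its report can be inverted. The member knows the state exactly and still confines its action to a bounded interval. Against a very hostile witness, it keeps the fraction $\mathbb E[1/(1+X^2)]\approx0.656$ of the gain that a coin would secure over ignoring the report.

### The logarithmic barrier

Affine rules fail as soon as $\rho$ exceeds 1. A scalar rule of slope $k$ admits best responses almost everywhere only if $\rho k^2<1$. Its error is then $x(1-k)/(1-\rho k^2)$ plus a constant. The coefficient is at least $1/(1+k)>1/2$, so the rule loses more than a quarter of the prior variance. Nonlinear rules remove this jump, but very slowly.

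**Theorem 2 (Logarithmic barrier).** Let $d=1$, let $f$ be positive, and suppose $\mathbb E|X|^{2+\delta}<\infty$ for some $\delta>0$. As $\varepsilon\downarrow0$,

$$D\sim\frac{\bigl(\int f^{1/3}\bigr)^3}{4\log^2(1/\varepsilon)}.$$

For the standard Gaussian, $D\sim\tfrac{3\sqrt3\,\pi}{2}\big/\log^2(1/\varepsilon)$.

*Proof idea.* By Eq. 2, a small error requires $\log v$ to be steep, but it also requires $v$ to stay below $1/\varepsilon$. The member therefore has a total rise of about $\log(1/\varepsilon)$ to spend on each side of $z$. Hölder's inequality determines where to spend it. ▫

Under the same moment condition, the best quantizer with $n$ levels has mean squared error asymptotic to $(\int f^{1/3})^3/(12n^2)$ (9, 10). A deterministic member thus does as well as if a friend could send it one of $\log(1/\varepsilon)/\sqrt3$ messages. A coin raises that number to order $\varepsilon^{-1/2}$.

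### Dimension replaces noise

**Theorem 3 (Dimension replaces noise).** Let $X\sim\mathcal N(0,I_d)$. For every $d\ge1$ and $\rho>1$:

(a) Within absolute constant factors,

$$D\asymp d\varepsilon+\frac{1}{\sqrt d\,\log^2\!\bigl(2+1/(\varepsilon d^{3/2})\bigr)}.$$

(b) $\sqrt{d\varepsilon}\le\sqrt D\le\sqrt{d\varepsilon}+2$.

*Proof idea.* The sublevel sets of $v$ are convex. Each unit of rise in $\log v$ buys an average slope equal to the Gaussian perimeter of such a set. The largest possible perimeter has order $d^{1/4}$. ▫

The randomized loss is $d\varepsilon$. By (a), $D/(d\varepsilon)$ stays bounded exactly when $\varepsilon d^{3/2}$ stays bounded away from zero. By (b), the ratio tends to one when $d\varepsilon\to\infty$.

Near the threshold, with $\varepsilon\le d^{-2}/2$, the *total* loss has order $d^{-1/2}/\log^2(1/\varepsilon)$. For large $d$, the member then estimates a whole vector with less total squared error than it could achieve for a scalar state at the same hostility.

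### Scope and open questions

All results assume quadratic payoffs, an exactly observed report, a known $\rho$ and an exactly optimizing witness. Theorems 1 and 3 also assume a Gaussian prior. The rules of Lemma 2 distinguish individual reports, so we make no claim about them under observation noise. The exact vector rule and the sharp constants in Theorem 3(a) remain open.

## Discussion

*For an engineer*, the optimal deterministic controller in the scalar Gaussian model saturates smoothly and leaves the opponent no ties. Near the threshold, however, a coin or a second member with a different rule is worth more than any redesign of that controller.

*For an economist*, the results price the loss of an instrument. Noise lets the receiver reward a hostile sender without moving its average action. A deterministic receiver must deliver the reward by acting away from the report, which in turn tempts the sender to lie. In many dimensions it can vary the direction of that departure, and the lies become less costly.

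## Materials and Methods

Logarithms are natural, and $\|\cdot\|_2$ is the $L^2$ norm under the prior.

### Proof of Lemma 2

Translate so that $v(0)=0$. Strong convexity gives $0\ge v(x)-2p\cdot x+|x|^2\ge v(x)-|p|^2$. By dominated convergence, we may replace $v$ by $(1+\eta)v$ and let $\eta\downarrow0$ at the end. So assume that $v-(1+\eta)|x|^2$ is convex.

Take a dense sequence of nonzero differentiability points $x_j$, and put $p_j=p(x_j)\ne0$. Set

$$c_j=x_j-p_j,\qquad q_j=\frac{p_j}{|p_j|}\sqrt{|p_j|^2-v(x_j)+\delta_j}.$$

Choose $\delta_j\in(0,1/j)$ successively so that the reports $w_j=c_j+q_j/\beta$ are distinct and nonzero. The $n$th rule answers $w_j$ with $c_j+\beta q_j$ for $j\le n$, and every other report $w$ with $\beta^2w$.

Those other reports pay $\varepsilon(|x|^2-\beta^2|w|^2)$, so only $w_0=0$ among them can be optimal. Put $x_0=p_0=q_0=0$ and $\delta_0=0$. For $0\le j\le n$,

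$$\begin{aligned}\varepsilon^{-1}U(x,w_j)&=v(x_j)+2p_j\cdot(x-x_j)+|x-x_j|^2-\delta_j\\&\le v(x)-\eta|x-x_j|^2-\delta_j.\end{aligned}$$

By density, the maximum over $j\le n$ tends to $v(x)$. Any maximizing index therefore has $x_j\to x$ and $\delta_j\to0$. At a differentiability point $x\neq0$, convexity gives $p_j\to p(x)$, so the norm of the error tends to $E_v(x)$.

The maximum is nonnegative, so $\eta|x-x_j|^2\le v(x)$. The errors are therefore bounded by a constant times $1+|x|$, uniformly in $n$. Dominated convergence finishes the proof. ▫

### Proof of Theorem 1

Write $s=\cosh t$ with $t\geq0$, and let $\tanh t_0=\beta$. Then $s_0=\cosh t_0$ and

$$H(\cosh t)=\sqrt\varepsilon\,\cosh(t_0-t).\tag{5}$$

Thus $H$ decreases from $1$ to its minimum $\sqrt\varepsilon$ on $[1,s_0]$. On $(1,s_0]$ we have $K''>0$, with $K'(1+)=-\infty$ and $K'(s_0)=0$.

*Step 1: A relaxed problem.* A *profile* is a positive, locally Lipschitz function $r$ on $(0,\infty)$ with $r'\ge1$. Define

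$$e_r=r\,H(\min\{r',s_0\}),\qquad J(z)=\inf_r\int_0^\infty e_r(y)^2f(z+y)\,dy.$$

For any outcome, Lemma 1 shows that both functions $y\mapsto\sqrt{v(z\pm y)}$ are profiles, with $E_v=rH(r')\ge e_r$. Hence

$$\text{loss}\ge J(z)+J(-z).\tag{6}$$

Replacing $r$ by $\int_0^y\min\{r',s_0\}$ strictly lowers its cost unless it leaves $r$ unchanged. It therefore suffices to consider *normal* profiles, of the form $r=\int_0^ys$ with $1\le s\le s_0$. In particular, $0<J<\infty$. The shift $r\mapsto r(\cdot+h)$, for $h>0$, shows that $J$ is nonincreasing.

Along a minimizing sequence for $J(0)$, a subsequence of the slopes $s_n$ converges weak-$*$, and $r_n\to r$ pointwise. Dominated convergence gives $\int(r_n^2-r^2)K(s_n)f\to0$. Convexity of $K$ gives weak lower semicontinuity of $s\mapsto\int r^2K(s)f$. Thus $J(0)$ is attained.

*Step 2: Geometric averaging.* Let $r_1,r_2$ be normal, with slopes $\cosh t_1$ and $\cosh t_2$, and put $\bar r=\sqrt{r_1r_2}$. The arithmetic–geometric mean inequality and convexity of $\log\cosh$ give

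$$\bar r'\ge\sqrt{\cosh t_1\cosh t_2}\ge\cosh\frac{t_1+t_2}2.$$

So $\bar r$ is a profile. By Eq. 5 and strict convexity of $\log\cosh$,

$$e_{\bar r}^2\le e_{r_1}e_{r_2},\tag{7}$$

with strict inequality where $t_1\ne t_2$. Cauchy–Schwarz now shows that the minimizer for $J(0)$ is unique. Call it $r$, with slope $s$.

*Step 3: The best center is zero.* Let $Y$ have density $e_r^2f/J(0)$ on $(0,\infty)$, and put $\mu=\mathbb EY$. For a smooth, increasing, convex bijection $T$ of $(0,\infty)$, define $r_T(T(y))=T'(y)r(y)$. Then

$$r_T'(T(y))=r'(y)+\frac{T''(y)\,r(y)}{T'(y)}\ge r'(y).$$

So $r_T$ is a profile, and

$$J(0)\le\int_0^\infty T'(y)^3e_r(y)^2f(T(y))\,dy,$$

with equality for the identity map.

Differentiating along $T=\lambda y$ at $\lambda=1$ gives $\mathbb EY^2=3$. Differentiating along $T=y+\theta y^2$ at $\theta=0+$ gives $\mathbb EY^3\le6\mu$. Both differentiations are justified by $e_r\le s_0y$. By Cauchy–Schwarz, $9\le\mu\,\mathbb EY^3\le6\mu^2$. Therefore

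$$\mu\ge\mu_0:=\sqrt{3/2}.$$

Now consider

$$F(z)=\log J(z)+\frac{z^2}2=\inf_{\tilde r}\ \log\int_0^\infty e_{\tilde r}(y)^2f(y)\exp(-zy)\,dy.$$

Eq. 7 and Cauchy–Schwarz make $F$ midpoint convex. It is locally bounded, hence convex. It lies below the smooth function $\log J(0)+\log\mathbb E\exp(-zY)$ and touches it at zero. Its only subgradient at zero is therefore $-\mu$, which gives

$$J(z)\ge J(0)\exp(-\mu z-z^2/2).$$

For $0<z\le\mu_0$, it follows that

$$J(z)+J(-z)\ge2J(0)\exp(-z^2/2)\cosh(\mu_0z)>2J(0).$$

The last step uses that $(\log\cosh y)/y^2$ decreases and that $\log\cosh(3/2)>3/4$. For $z\ge\mu_0$, monotonicity gives

$$J(-z)\ge J(-\mu_0)\ge\exp(3/4)\,J(0)>2J(0).$$

By Eq. 6, every outcome loses at least $2J(0)$. Equality requires $z=0$ and $v(x)=r(|x|)^2$.

*Step 4: The minimizer is convex.* Put

$$P(x)=\int_x^\infty2rK(s)f\,dy,\qquad m=\frac{P}{r^2f}>0.$$

Move $s$ linearly toward any other slope $\tilde s$ with values in $[1,s_0]$. Optimality, convexity of $K$ and Fubini's theorem give

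$$\int_0^\infty r^2f\,\bigl[K(\tilde s)-K(s)+m(\tilde s-s)\bigr]\,dx\ge0.$$

Hence, almost everywhere, $s(x)$ minimizes $K(\tilde s)+m(x)\tilde s$ over $[1,s_0]$. That minimizer is interior, so $-K'(s)=m$. Since $m$ is continuous and $K''>0$, the slope $s$ has a continuous version. Iterating shows that it is smooth on $(0,\infty)$.

Clearly $m\to\infty$ at zero. Also $P\le2s_0f$ and $r\ge x$, so $m\to0$ at infinity. These limits give the stated limits of $r'$. Differentiation yields

$$m'=xm-\frac{2(K(s)+ms)}r,$$

which is Eq. 4. Wherever $m'=0$, we also have $s'=0$, and so

$$m''=m+\frac{2s(K(s)+ms)}{r^2}>0.$$

Thus $m$ has no local maximum. If $m'\ge0$ at some point, then $m$ increases immediately afterward. It must then reach a local maximum before tending to zero, a contradiction. Therefore $m'<0$ and $r''>0$.

*Step 5: Implementation and shape.* For $x>0$, put $p=r\cosh t$, $q=r\sinh t$ and $c=x-p$. The formulas in (b) read $w=c+q/\beta$ and $a=c+\beta q$.

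Step 4 gives $q'>0$. Differentiating $p^2-q^2=r^2$ gives $c'=-q'\tanh t$. Hence

$$\frac{dw}{dx}=q'\,(1/\beta-\tanh t)>0,\qquad \frac{da}{dw}=\beta\tanh(t_0-t)=\frac{\beta^2(x-w)}{rH(s)}.$$

The slope $da/dw$ therefore decreases strictly from $\beta^2$ to $0$. Both $w$ and $a$ vanish as $x\downarrow0$. The identity $m=-K'(s)$ can be rewritten as

$$x-w=\frac Pf\cdot\frac{\sqrt{s^2-1}}{2\beta\,rH(s)}>0.$$

As $x\to\infty$, we have $P/f\to2s_0\varepsilon$, $\sqrt{s^2-1}\to\beta s_0$ and $rH(s)\sim x$. So $x-w\sim1/x$. It follows that the odd extension of $w$ is a bijection of $\mathbb R$. It also follows that $da/dw\sim\beta^2/w^2$, so $a$ is bounded. This proves (c).

The function $v(x)=r(|x|)^2$ is $C^1$, with $v''=2r'^2+2rr''>2$ away from zero. By Eq. 1,

$$\varepsilon^{-1}U(y,w(x))=v(x)+v'(x)(y-x)+(y-x)^2\le v(y),$$

with equality only when $x=y$. So $w(y)$ is the unique best response at $y$, and the loss is $2J(0)$.

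By Step 3, every optimal outcome has this same $v$. It must also have $|p-\beta q|=|p|-\beta|q|$ almost surely, which fixes the sign of $q$. Eq. 3 then determines its report and action. This proves (a) and (b).

*Step 6: Strong hostility.* Write the slope of a normal profile as $s=\sqrt{1+\beta^2u^2}$, where $0\le u\le s_0$. Uniformly over such profiles, as $\beta\to0$,

$$K(s)=1+\beta^2(u^2-2u)+O(\beta^4),\qquad r^2=x^2+\beta^2x\int_0^xu^2+O(\beta^4x^2).$$

Since $\int_x^\infty yf(y)\,dy=f(x)$, the objective in (a) equals

$$1+2\beta^2\int_0^\infty\bigl[(1+x^2)u^2-2x^2u\bigr]f\,dx+O(\beta^4).$$

The integrand is minimized by the feasible choice $u=x^2/(1+x^2)$. The identity $\mathbb E[X^4/(1+X^2)]=\mathbb E[1/(1+X^2)]$ gives (d). ▫

### A convex ramp

The remaining constructions use two tools. First, with $Q=\sqrt{|p|^2-v}$,

$$E_v=(|p|-Q)+(1-\beta)Q\le\frac{v}{|p|+Q}+\varepsilon|p|.\tag{8}$$

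The second is a convex function whose logarithm has a prescribed minimum slope.

**Lemma 3 (Ramp).** Let $g$ be $C^1$ on $\mathbb R$ or $[0,\infty)$, with $\inf g>0$ and $\int1/g=1$. Let $L>0$. Suppose $g'\le L$ to the left of some point $t_1$ and $g'\ge L$ to its right. Then there is a convex, increasing $C^1$ function $G\ge1$ with

$$G/G'\le g/L,\qquad G'\le L\exp(L)/\inf g.$$

On $[0,\infty)$, it also satisfies $G(0)=1$.

*Proof.* Up to $t_1$, let $G(t)=\exp(L\int^t1/g)$, integrating from the left end of the domain. There $G/G'=g/L$ and $G''=LG(L-g')/g^2\ge0$. Beyond $t_1$, follow the tangent line. There $G/G'=g(t_1)/L+t-t_1\le g(t)/L$. The largest slope is $G'(t_1)=LG(t_1)/g(t_1)$. ▫

### Proof of Theorem 2

We may assume $\delta\le2$. Put $\Lambda=\log(1/\varepsilon)$ and $I=\int f^{1/3}$. The moment condition and Hölder's inequality make $I$ finite.

*Upper bound.* Let $z$ divide $\int f^{1/3}$ in half, and fix $\eta\in(0,1/2)$. Work on each side of $z$ separately, with $y=|x-z|$. The probability density $h_*(y)=2f(z\pm y)^{1/3}/I$ satisfies $\int f/h_*^2=(I/2)^3$.

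Take smooth, compactly supported probability densities $h_n\to h_*$ almost everywhere. Let $h_0(y)=(\delta/2)(1+y)^{-1-\delta/2}$, and set

$$g=\bigl((1-\theta)h_n+\theta h_0\bigr)^{-1}.$$

Because $f/h_0^2$ is integrable, dominated convergence lets us fix a small $\theta>0$, and then a large $n$, with $\int g^2f\le(I/2)^3+\eta$. This $g$ is bounded away from zero and is eventually a multiple of $(1+y)^{1+\delta/2}$. Lemma 3 therefore applies for all large $L$, and gives $G'\ge G'(0)\ge1$.

Take $L=(1-2\eta)\Lambda$ and $A=\varepsilon^{-\eta}$. On each side, define

$$v=y^2+A\,(G(y)-1).$$

The resulting function on $\mathbb R$ satisfies the hypotheses of Lemma 2. We have $|p|=y+AG'/2$. Convexity gives $yG'\ge G-1$, so $Q\ge AG'/2$. By Eq. 8,

$$E_v\le\frac gL+\frac{y^2}{y+A}+\varepsilon\,(y+AG').$$

The middle term is at most $y^{1+\delta/2}A^{-\delta/2}$. The last is $\varepsilon y+O(\Lambda\varepsilon^\eta)$. Both have $L^2$ norm $o(1/\Lambda)$. Hence

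$$\limsup_{\varepsilon\to0}\Lambda^2D\le\frac{I^3/4+2\eta}{(1-2\eta)^2}.$$

Now let $\eta\downarrow0$.

*Lower bound.* Take outcomes with losses $\ell\le D+\varepsilon$, so that $\ell\to0$. Put $B=\{\Lambda^{-2}<v\le1/\varepsilon\}$. Lemma 1 and Markov's inequality give

$$\mathbb P(B^c)\le\sup_z\mathbb P(|X-z|\le1/\Lambda)+\ell\to0.$$

The finite measure $f^{1/3}dx$ is absolutely continuous with respect to the prior, so $\int_Bf^{1/3}\to I$.

Since $v$ is monotone on each side of its minimizer, $\int_B|(\log v)'|\le2(\Lambda+2\log\Lambda)$. Eq. 2 and Hölder's inequality then give

$$\Bigl(\int_Bf^{1/3}\Bigr)^3\le\Bigl(\int_BE_v^2f\Bigr)\Bigl(\int_B|(\log v)'|\Bigr)^2\le4\ell\,(\Lambda+2\log\Lambda)^2.$$

This is the matching bound. For the standard Gaussian, $I^3=6\sqrt3\,\pi$. ▫

### Proof of Theorem 3

Put $\tau=\varepsilon d^{3/2}$. The letter $C$ denotes absolute constants. We use Ball's theorem (11, Theorem 4): for every convex body in $\mathbb R^d$, the integral of the standard Gaussian density over its boundary is at most $4d^{1/4}$. For $d=1$ this is immediate.

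*Lower bounds.* Consider an outcome with finite loss $\ell$. Lemma 1 gives $\ell\ge\varepsilon\,\mathbb E|X-z|^2\ge d\varepsilon$.

Let $B=\{d/100<v\le4\ell/\varepsilon\}$. A ball of radius $\sqrt d/10$ has volume at most $(2\pi\mathrm e/100)^{d/2}$, so its Gaussian measure is below $1/4$. Together with Lemma 1 and Markov's inequality, this gives $\mathbb P(B)\ge1/2$.

The sublevel sets of $v$ are convex. The coarea formula and Ball's theorem give

$$\mathbb E\bigl[|\nabla\log v|\,\mathbf 1_B\bigr]\le4d^{1/4}\log\frac{400\ell}{d\varepsilon}.$$

By Eq. 2 and Hölder's inequality,

$$\frac18\le\mathbb P(B)^3\le16\,\ell\sqrt d\,\log^2\frac{400\ell}{d\varepsilon}.$$

If $\ell<d^{-1/2}$, then $\tau<1$ and $\ell\ge1/(128\sqrt d\log^2(400/\tau))$. Otherwise $\ell\ge d^{-1/2}$. In either case, combining with $\ell\ge d\varepsilon$ gives the lower bound in (a).

For the upper bound we need a convex function that is steep almost everywhere, yet nearly constant under the prior. Nazarov's construction supplies one.

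**Lemma 4 (A steep, concentrated seminorm).** For every $d$, there are a seminorm $M$ and a number $b$ such that $1/2\le|\nabla M|\le2$ almost everywhere and

$$\mathbb E\exp\bigl(d^{1/4}|M(X)-b|/8\bigr)\le C.$$

*Proof.* For bounded $d$, take $M=|x_1|$ and $b=0$. For large $d$, draw $n=\lceil\exp\sqrt d\,\rceil$ independent standard Gaussian vectors $\gamma_j$, and put

$$M(x)=\max_j|\gamma_j\cdot x|/\sqrt d.$$

By Gaussian concentration and a union bound, all $|\gamma_j|/\sqrt d$ lie in $[1/2,2]$ with probability tending to one.

Over the joint draw of $X$ and the $\gamma_j$, we have $M(X)=RZ$. Here $R=|X|/\sqrt d$, and $Z$ is the largest absolute value of $n$ independent standard normals. Let $S(y)=\mathbb P(|\mathcal N(0,1)|>y)$, and define $b$ by $nS(b)=1$. Then $b\sim\sqrt{2\log n}$, so $b\ge d^{1/4}$ for large $d$.

Mills' inequality $-S'/S\ge y$ gives $\mathbb P(Z>b+y)\le\exp(-by)$ for $y\ge0$. For $0\le y\le b$, it gives $nS(b-y)\ge\exp(by/2)$, and hence $\mathbb P(Z\le b-y)\le\exp(-by/2)$.

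The following three expectations are each at most $C$:

$$\mathbb E\exp\frac{d^{1/4}|Z-b|}4,\qquad \mathbb E\exp\frac{d(R-1)^2}4,\qquad \mathbb E\exp\frac{Z^2}{4\sqrt d}.$$

The first is bounded by the tails just derived, and the second by Gaussian concentration of $|X|$. By Jensen's inequality, the third is at most $(\sqrt2\,n)^{1/\sqrt d}$. Moreover,

$$d^{1/4}|RZ-b|\le d^{1/4}|Z-b|+\frac{d(R-1)^2}2+\frac{Z^2}{2\sqrt d}.$$

Hölder's inequality with exponents $2,4,4$ proves the claimed bound on average over the $\gamma_j$. Markov's inequality then selects a draw with both required properties. ▫

*Upper bound in (a).* Let $\sigma\ge32d^{-1/4}$ and $T=(M(x)-b)/\sigma$, so that $\mathbb E\exp(4|T|)\le C$. Apply Lemma 3 on $\mathbb R$ with $g=\pi\cosh$ and any $L>0$. The function

$$v(x)=|x|^2+d\,\bigl[G(T)-G(-b/\sigma)\bigr]$$

satisfies the hypotheses of Lemma 2. Since $x\cdot\nabla M=M\ge0$,

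$$\frac{d\,G'(T)}{4\sigma}\le|p|\le|x|+\frac{d\,G'(T)}\sigma.$$

Also $v\le(|x|^2+d)\,G(T)$. Eq. 8 gives

$$E_v\le\frac{4\pi\sigma}L\Bigl(1+\frac{|x|^2}d\Bigr)\cosh T+\varepsilon|x|+\frac{d\varepsilon\,L\exp L}\sigma.$$

Square, take expectations, and use Cauchy–Schwarz and $L\le\exp L$ to obtain

$$D\le C\Bigl[\frac{\sigma^2}{L^2}+d\varepsilon+\frac{(d\varepsilon)^2\exp(4L)}{\sigma^2}\Bigr].$$

If $\tau\ge1$, take $\sigma=32\sqrt{d\varepsilon}$ and $L=1$, which gives $D\le Cd\varepsilon$. If $\tau<1$, take $\sigma=32d^{-1/4}$ and $L=\frac14\log(2+1/\tau)$. The last term in brackets is then at most $d\varepsilon\,\tau(2+1/\tau)\le3d\varepsilon$. This proves (a).

*Upper bound in (b).* Let $\lambda=\beta\sqrt{d/\varepsilon}$ and $v=|x|^2+2\lambda|x_1|$. Then $|p|^2=v+\lambda^2$ and $d+\lambda^2=d/\varepsilon$. Concavity of the square root gives

$$E_v=\sqrt{v+\lambda^2}-\beta\lambda\le\sqrt{d\varepsilon}+\tfrac12\sqrt{\varepsilon/d}\,(v-d).$$

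Since $\|v-d\|_2\le\sqrt{2d}+2\lambda$, Lemma 2 yields

$$\sqrt D\le\sqrt{d\varepsilon}+\sqrt{\varepsilon/2}+\beta\le\sqrt{d\varepsilon}+2.\qquad ▫$$
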